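\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cH}{\mathcal H}
\newcommand{\cB}{\mathcal B}
\newcommand{\cD}{\mathcal D}
\newcommand{\cI}{\mathcal I}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\fp}{f^\dagger}
\newcommand{\la}{\lambda}
\newcommand{\lip}{\mathrm{Lip}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\one}{\mathbf 1}

\title{An Energy Proof of the Rates in\\ Gradient-Based Non-Linear Inverse Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the convergence rates of Abhishake, M\"ucke and Helin for gradient descent (GD) in nonlinear inverse problems with random design. The proof rests on two one-step inequalities for quadratic energies. Summing the first keeps the iterates near the solution. Multiplying the second yields the reconstruction rate. The prediction rate then follows from a linear estimate. No induction on the rates is needed, and neither the source element nor the range invariance constant has to be small. The same two inequalities give the rates for mini-batch stochastic gradient descent (SGD) until it leaves the region where the assumptions hold, together with a bound on the probability of leaving.
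\end{abstract}

\section{Introduction}

In statistical inverse learning, an unknown element $\fp$ of a Hilbert space is to be recovered from independent observations
\[ Y=[A(\fp)](X)+\epsilon , \]
where $A$ is a known operator and the law of the design point $X$ is unknown. Optimal rates are available for spectral methods when $A$ is linear \citep{CDV07,BM18}, and for Tikhonov regularization when it is not \citep{RBM20}. \citet{AMH24} obtained rates of the same order for early stopped gradient descent, and extended them to SGD.

Their proof adapts the analysis of the deterministic Landweber iteration by \citet{HNS95}. The iteration is unrolled back to its starting point. Since the nonlinear remainder is a product of the reconstruction error and the prediction error, both rates are proved in a joint induction. Closing this induction takes a family of estimates for singular convolution sums, as well as a small constant.

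\paragraph{Our Contribution.}
We show that the two errors can be treated one after the other. By the tangential cone condition, the squared prediction errors, weighted by the step size, have a bounded sum. We exhibit a quadratic energy whose relative growth in one step is controlled by the terms of this sum. The energy therefore stays comparable to its initial value, and this statement is already the reconstruction rate. The source condition is used once, to bound that initial value. With the reconstruction error known, the inequality for the prediction error is linear.

The energy is a regularized form of the one used by \citet{Jin24} for deterministic data and smoothness $r=1/2$. Section~\ref{sec:discussion} describes what is taken from that work and from others.

\paragraph{Organization.}
{\bf Section~\ref{sec:setting}} fixes the model and the algorithms. {\bf Section~\ref{sec:main}} states the results, and {\bf Section~\ref{sec:discussion}} compares the argument with earlier ones. The main theorem, on GD, is proved in {\bf Appendices~\ref{app:prelim}} and {\bf\ref{app:GD}}, using a standard concentration bound from {\bf Appendix~\ref{app:prob}}. {\bf Appendix~\ref{app:SGD}} is needed only for SGD.

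\paragraph{Notation.}
Hilbert space norms and operator norms are written $\|\cdot\|$, and $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. The order on self-adjoint operators is $\preceq$, and $[n]=\{1,\dots,n\}$.

\section{Statistical Non-Linear Inverse Learning}\label{sec:setting}

\subsection{Setting}

The framework is that of \citet{AMH24}. Let $\cX$ be a Polish space, let $\cY,\cH_1,\cH_2$ be real separable Hilbert spaces, and let $A:\cD(A)\subset\cH_1\to\cH_2$. The sample $(x_j,y_j)_{j\in[n]}$ consists of independent copies of $(X,Y)\in\cX\times\cY$, and $\rho_X$ denotes the law of $X$.

\begin{assumption}[True solution and noise]\label{ass:noise}
For some $\fp\in\cD(A)$, the noise $\epsilon=Y-[A(\fp)](X)$ satisfies, almost surely, $\EE[\epsilon\mid X]=0$ and $\EE[\|\epsilon\|^l\mid X]\le\frac12\, l!\,\Sigma^2M^{l-2}$ for all integers $l\ge2$.
\end{assumption}

\begin{assumption}[RKHS structure]
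$\cH_2$ is a reproducing kernel Hilbert space of functions $\cX\to\cY$ with a measurable kernel. The evaluation maps $K_x^*:h\mapsto h(x)$ satisfy $\sup_x\|K_x\|_{HS}\le\kappa_0$.
\end{assumption}

Let $S:\cH_2\to L^2=L^2(\cX,\rho_X;\cY)$ be the inclusion, and put $L=S^*S=\EE[K_XK_X^*]$.

\subsection{Linearization and Tangent Kernel}

\begin{assumption}[Fr\'echet derivative]
On the ball $\cB=\{f:\|f-\fp\|<d\}$, the operator $A$ is defined and Fr\'echet differentiable, with $\|A'(f)\|\le\lip$.
\end{assumption}

We set
\[ B=SA'(\fp),\qquad T=B^*B,\qquad \kappa_1=\kappa_0\,\lip . \]
Thus $T$ is the operator associated with the tangent kernel $K_x^*A'(\fp)A'(\fp)^*K_{x'}$. We have $\|T^{1/2}h\|=\|Bh\|$, $\tr T\le\kappa_1^2$, and $\|SA'(f)\|\le\kappa_1$ on $\cB$.

\subsection{Gradient Descent and Stochastic Gradient Descent}

The gradients for one observation and for the whole sample are
\[ G_j(f)=A'(f)^*K_{x_j}\big([A(f)](x_j)-y_j\big),\qquad G(f)=\frac1n\sum_{j=1}^nG_j(f). \]
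Starting from $g_1=f_1$, GD and SGD with batch size $b$ are given by
\[ g_{t+1}=g_t-\eta\,G(g_t),\qquad f_{t+1}=f_t-\frac\eta b\sum_{i=1}^bG_{j_{t,i}}(f_t), \]
where the indices $j_{t,i}$ are drawn independently and uniformly from $[n]$.

\begin{assumption}[Constant step size]
$0<\eta\le\kappa_1^{-2}$.
\end{assumption}

\section{Main Results}\label{sec:main}

\begin{assumption}[Tangential cone condition and range invariance]
There are $\alpha\in(0,\frac12)$, $C_R>0$ and bounded operators $R_f$ on $L^2$ such that, for all $f,\tilde f\in\cB$,
\begin{gather}
\|S(A(f)-A(\tilde f)-A'(\tilde f)(f-\tilde f))\|\le\alpha\,\|S(A(f)-A(\tilde f))\|,\label{eq:cone}\\
SA'(f)=R_fB,\qquad\|R_f-I\|\le C_R\|f-\fp\|.\label{eq:range}
\end{gather}
\end{assumption}

\begin{assumption}[Source condition]
$\fp-f_1=T^rg$ for some $r>0$ and $\|g\|\le D$.
\end{assumption}

If $r>1/2$, this condition also holds with exponent $1/2$ and constant $\kappa_1^{2r-1}D$. We make this replacement, so that \emph{from now on $r$ stands for $\min\{r,1/2\}$}.

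\begin{assumption}[Polynomial decay]\label{ass:dim}
For some $\nu\in(0,1)$ and all $\la>0$, we have $\mathcal N(\la):=\tr((L+\la I)^{-1}L)\le C_\nu^2\la^{-\nu}$.
\end{assumption}

For $f_1\in\cB$ and $\delta\in(0,1]$, define
\[ \la_n=n^{-\frac1{2r+\nu+1}},\qquad T_n=\Big\lfloor\frac1{\eta\la_n}\Big\rfloor,\qquad \ell=\log\frac6\delta,\qquad \gamma=\frac{d^2-\|f_1-\fp\|^2}2 . \]
Below, ``$n$ is sufficiently large'' means that
\begin{equation}\label{eq:large}
\la_n^{-r/2}\ge\max\{\ell,\;C_\star/\gamma\}.
\end{equation}

\subsection{Gradient Descent}

The main theorem bounds the reconstruction error ($u=0$) and the prediction error ($u=1/2$). It is proved in Appendix~\ref{app:GD}.

\begin{theorem}\label{thm:GD}
Under Assumptions \ref{ass:noise}--\ref{ass:dim}, there is a constant $C_\star$, depending only on $r$, $M$, $\Sigma$, $\kappa_0$, $\lip$, $\alpha$, $C_R$, $d$, $D$, $C_\nu$, with the following property. Let $f_1\in\cB$, let $\delta\in(0,1]$, and let $n$ be sufficiently large. Then, with probability at least $1-\delta$, for all $t\in[T_n]$ and $u\in\{0,1/2\}$,
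\[ g_t\in\cB\qquad\text{and}\qquad\|T^u(g_t-\fp)\|\le C_\star\,(\eta t)^{-(r+u)}\log\frac6\delta . \]
\end{theorem}

Since $\eta T_n\ge1/(2\la_n)$ whenever $T_n\ge1$, we obtain a rate in terms of $n$.

\begin{corollary}[Rate of Convergence]
On the same event, if $T_n\ge1$,
\[ \|T^u(g_{T_n}-\fp)\|\le2C_\star\,n^{-\frac{r+u}{2r+\nu+1}}\log\frac6\delta . \]
\end{corollary}

\begin{remark}\label{rem:GD}
Theorem~\ref{thm:GD} contains the GD theorem of \citet{AMH24}. In place of $f_1\in\cB$, that theorem assumes $\delta\ge6\exp(-d\eta^r/C_\star)$. Taking $C_\star\ge D$, this restriction gives
\[ \|f_1-\fp\|\le D\kappa_1^{2r}\le C_\star\eta^{-r}\le d/\ell, \]
so $f_1\in\cB$ and $\gamma\ge d^2/3$.

The assumptions in that paper are written on $\cB\cap\cD(A)$. Its proof uses $\cB\subset\cD(A)$ to continue the iteration, and we have made this explicit. If only a ball of radius $d'<d$ lies in $\cD(A)$, apply Theorem~\ref{thm:GD} on that ball and take $C_\star\ge Dd/d'$.
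\end{remark}

\subsection{Stochastic Gradient Descent}

The assumptions say nothing about $A$ outside $\cB$, so we introduce the exit time $\tau=\inf\{t:f_t\notin\cB\}$. In the next theorem, proved in Appendix~\ref{app:SGD}, $\EE$ and $\PP$ refer to the indices $j_{t,i}$.

\begin{theorem}\label{thm:SGD}
In the setting of Theorem~\ref{thm:GD}, suppose that $\|Y\|\le\widetilde M$ almost surely. Fix $c_0>0$, and allow $C_\star$ to depend also on $\widetilde M$ and $c_0$. With probability at least $1-\delta$ over the sample, the bounds
\[ \EE\big[\|T^u(f_t-\fp)\|^2\,\one_{t<\tau}\big]\le C_\star(\eta t)^{-2(r+u)}\log^2\frac6\delta,\qquad \PP(\tau\le t)\le C_\star e^{-\gamma(\eta t)^r} \]
hold for $u\in\{0,1/2\}$ and all $t\in[T_n]$ such that
\begin{equation}\label{eq:batch}
b\ge c_0\,\eta\,(\eta t)^{2r+1}.
\end{equation}
\end{theorem}

\begin{corollary}[Rate of Convergence]\label{cor:SGD}
On the same event, if $T_n\ge1$ and $b\ge c_0\,\eta\,n^{\frac{2r+1}{2r+\nu+1}}$,
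\[ \EE\big[\|T^u(f_{T_n}-\fp)\|^2\,\one_{T_n<\tau}\big]\le4C_\star\,n^{-\frac{2(r+u)}{2r+\nu+1}}\log^2\frac6\delta . \]
\end{corollary}

The batch condition of \citet{AMH24} includes $b\ge\eta^a(\eta t)^{2r+1}$ with $a=\frac{2r+1}{2r+\nu+1}<1$. This implies \eqref{eq:batch} with $c_0=\min\{1,\kappa_1^2\}$. Corollary~\ref{cor:SGD} covers all four of their parameter choices.

\begin{remark}
The SGD theorem of \citet{AMH24} is stated without the indicator. Its proof applies the local assumptions along every path, that is, it takes $\tau=\infty$. In that case Theorem~\ref{thm:SGD} gives their bound.

In general some convention is unavoidable. Let $\cX$ be a point, let $A$ be the identity on $\cD(A)=(-2,2)$, and take $d=1$, $f_1=\fp=0$, $\eta=1/2$ and $Y=\pm5$. For any $n$ and $b$, the first batch repeats a single observation with positive probability. Then $f_2=\pm5/2$, and $f_3$ is undefined. If the iterates from time $\tau$ on are replaced by arbitrary points of $\cB$, our bound on $\PP(\tau\le t)$ removes the indicator. The constant then also depends on a lower bound for $\gamma$, such as the one in Remark~\ref{rem:GD}.
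\end{remark}

\section{Discussion of Results}\label{sec:discussion}

{\bf GD in random design.}
We keep two ingredients of \citet{AMH24}: the concentration bound, and the splitting of the sampling error in Lemma~\ref{lem:grad}. Their joint induction and their convolution estimates are replaced by Lemma~\ref{lem:step}. The recursion is unrolled only for the prediction error, over the second half of the run, where the reconstruction error is already known to be small. The only power sum needed there is $\sum_{k\le N}k^{\theta-1}\le N^\theta/\theta$.

This route also settles two delicate points of the original proof. First, its induction ends with a relation that has $C_\star$ on both sides, and this can be solved only if the coefficient of the nonlinear term is below one. Here the nonlinearity enters through a convergent product, so its size affects only the constant. Second, for $u=1/2$ the original estimate of the noise term bounds a harmonic sum by a constant. We avoid that sum by isolating the part of the noise that does not depend on the iterate. Its contribution telescopes.

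\medskip\noindent
{\bf Nonlinear inverse problems in fixed design.}
Inequality \eqref{eq:E1} below is the monotonicity estimate of \citet{HNS95}, with an additional error term. The closest antecedent of \eqref{eq:E2} is due to \citet{Jin24}; see \citet[Lemma~4.6]{GLT26} for a Hilbert space version. There the initial error lies in the range of $B^*$, which is the case $r=1/2$. All later errors then lie in this range, and the squared norm of a source element grows by a factor $1+C\|\text{residual}\|^2$ per step, up to noise terms. Such a source element need not exist if $r<1/2$ or if the design is random. We use the form $\la\langle(T+\la I)^{-1}h,h\rangle$ instead. It is finite for every $h$, and it treats all $r\le1/2$ at once.

Propagating a negative norm to obtain decay is also a known method for dissipative equations \citep{GW12}, and time-weighted potentials are standard in optimization \citep{BG19}.

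\medskip\noindent
{\bf SGD.}
\citet{JZZ20} and \citet{AMH24} estimate bias and variance through coupled recursions. Here the two GD inequalities are reused unchanged, and Hoeffding's lemma accounts for the effect of the mini-batch noise on the energies.

\appendix

\section{Preliminaries}\label{app:prelim}

\subsection{Notation}

Positive constants $c,C$ may change from line to line. They depend only on the parameters listed in the theorem being proved. Fix the time $N\in[T_n]$ at which the error is to be bounded, and put
\[ \la=\frac1{\eta N}\ge\la_n,\qquad\sigma=\ell\la_n^r,\qquad\omega=\la^r+\sigma,\qquad Q=I-\eta T,\qquad\cI=\{t\in[N]:t\ge N/2\}. \]
Then $0\preceq Q\preceq I$ and $\omega\le2\ell\la^r$. Condition \eqref{eq:large} gives $\sigma\le\la_n^{r/2}$, and hence
\begin{equation}\label{eq:small}
\sigma\le\min\{1,\gamma/C_\star\},\qquad\text{and}\qquad\omega\le2\la^{r/2}\ \text{ if }\la\le1 .
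\end{equation}
Let $\hat L=\frac1n\sum_jK_{x_j}K_{x_j}^*$, $\hat\epsilon=\frac1n\sum_jK_{x_j}(y_j-[A(\fp)](x_j))$ and $J=(L+\la_nI)^{-1/2}$. By Appendix~\ref{app:prob}, with probability at least $1-\delta$,
\begin{equation}\label{eq:event}
\|J(\hat L-L)\|+\|J\hat\epsilon\|\le C\sqrt{\la_n}\,\sigma .
\end{equation}
This event does not depend on $N$. In Appendices \ref{app:prelim}--\ref{app:SGD} we fix a sample in it.

\subsection{Preliminary Results}

\begin{lemma}[Empirical gradient]\label{lem:grad}
Let $f\in\cB$, $e=f-\fp$ and $\Delta=A(f)-A(\fp)$. Then
\[ G(f)=(SA'(f))^*(S\Delta+\xi)+w=Te+B^*(\zeta+v)+w, \]
where $\zeta$ does not depend on $f$, and
\[ \|\xi\|,\|\zeta\|\le C\sqrt\la\,\sigma,\qquad\|w\|\le C\la\sigma,\qquad\|v\|\le C\|e\|\big(\|Be\|+\sqrt\la\,\sigma\big). \]
\end{lemma}

\begin{proof}
The mean value inequality and \eqref{eq:range} give $\|\Delta\|\le\lip\|e\|$ and $\|S\Delta-Be\|\le C_R\|e\|\|Be\|$. In particular $\|S\Delta\|\le C\|Be\|$.

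By definition, $G(f)=A'(f)^*(L\Delta+q)$ with $q=(\hat L-L)\Delta-\hat\epsilon$. Since $q=S^*SJ^2q+\la_nJ^2q$, the first identity holds with
\[ \xi=SJ^2q,\qquad w=\la_nA'(f)^*J^2q . \]
By \eqref{eq:range}, the second holds with
\[ \zeta=-SJ^2\hat\epsilon,\qquad v=(R_f^*-I)(S\Delta+\xi)+(S\Delta-Be)+SJ^2(\hat L-L)\Delta . \]
The bounds follow from \eqref{eq:range} and \eqref{eq:event}, because $\|SJ\|\le1$, $\|J\|\le\la_n^{-1/2}$ and $\la_n\le\la$.
\end{proof}

\section{Proofs Gradient Descent}\label{app:GD}

With $P=\la(T+\la I)^{-1}=(I+N\eta T)^{-1}$, define the energies
\[ V(h)=\langle Ph,h\rangle,\qquad U_t(h)=V(h)+\frac t{2N}\|h\|^2+\omega^2 . \]

\begin{lemma}[One step]\label{lem:step}
Let $f\in\cB$, $e=f-\fp$ and $e^+=e-\eta G(f)$. Then, for $t\in[N]$,
\begin{align}
\|e^+\|^2&\le\|e\|^2-c\eta\|Be\|^2+\frac CN\,\sigma(\|e\|+\sigma),\label{eq:E1}\\
U_{t+1}(e^+)&\le\Big(1+C\eta\|Be\|^2+\frac CN\Big)\,U_t(e).\label{eq:E2}
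\end{align}
\end{lemma}

\begin{proof}
Put $F=SA'(f)$, $y=S\Delta+\xi$ and $h=e-\eta F^*y$. Condition \eqref{eq:cone} gives $\|S\Delta-Fe\|\le\alpha\|S\Delta\|$ and $\|Be\|\le(1+\alpha)\|S\Delta\|$. Since $\eta\|F\|^2\le1$,
\begin{align*}
\|h\|^2-\|e\|^2&\le-2\eta\langle Fe,y\rangle+\eta\|y\|^2=\eta\|y-Fe\|^2-\eta\|Fe\|^2\\
&\le\eta(\alpha\|S\Delta\|+\|\xi\|)^2-\eta(1-\alpha)^2\|S\Delta\|^2\le-c\eta\|Be\|^2+C\sigma^2/N .
\end{align*}
The last step uses $\alpha<1/2$ and $\eta\la=1/N$. In particular $\|h\|\le\|e\|+C\sigma$. As $e^+=h-\eta w$ and $\eta\|w\|\le C\sigma/N$, this proves \eqref{eq:E1}.

For \eqref{eq:E2}, write $e^+=Qe-z$ with $z=\eta B^*(\zeta+v)+\eta w$. We have $PQ^2\preceq PQ=P-(I-P)/N$, $\|P\|\le1$ and $\|P^{1/2}B^*\|\le\sqrt\la$. With Lemma~\ref{lem:grad}, these give
\[ V(Qe)\le\Big(1+\frac1N\Big)V(e)-\frac{\|e\|^2}N,\qquad \sqrt{V(z)}\le C\sqrt\eta\,\|Be\|\,\frac{\|e\|}{\sqrt N}+\frac{C\sigma}N . \]
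Let $a=\eta\|Be\|^2+1/N$. Each of $V(e)$, $\frac tN\|e\|^2$ and $\sigma^2$ is at most $2U_t(e)$. Hence $V(z)\le CaU_t(e)$ and, by Young's inequality,
\[ 2\sqrt{V(Qe)V(z)}\le2\sqrt{V(e)V(z)}\le\frac{\|e\|^2}{2N}+CaU_t(e). \]
Expanding $V(Qe-z)$, and multiplying \eqref{eq:E1} by $\frac{t+1}{2N}\le\frac tN\le1$, we obtain
\[ V(e^+)\le V(e)-\frac{\|e\|^2}{2N}+CaU_t(e),\qquad\frac{t+1}{2N}\|e^+\|^2\le\frac{t+1}{2N}\|e\|^2+CaU_t(e). \]
Adding the two inequalities proves \eqref{eq:E2}.
\end{proof}

We take $C_\star$ so large that, by \eqref{eq:small}, the last term of \eqref{eq:E1} is at most $\gamma/N$.

\subsection{Proof of Theorem \ref{thm:GD}}

Let $e_t=g_t-\fp$. Since $\omega\le2\ell\la^r$, it suffices to prove that $g_N\in\cB$, $\|e_N\|\le C\omega$ and $\|Be_N\|\le C\sqrt\la\,\omega$.

\medskip\noindent
{\bf Step 1: The iterates stay in the ball.}
If $t\le N$ and $g_1,\dots,g_t\in\cB$, then summing \eqref{eq:E1} gives
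\begin{equation}\label{eq:sum}
\|e_{t+1}\|^2+c\eta\sum_{j=1}^t\|Be_j\|^2\le\|e_1\|^2+\gamma<d^2 .
\end{equation}
So $g_{t+1}\in\cB$, and \eqref{eq:sum} holds for all $t\le N$.

\medskip\noindent
{\bf Step 2: Reconstruction error.}
We have $P\succeq\frac1{2N}I$ and $2r\le1$, so the source condition yields
\begin{equation}\label{eq:init}
U_1(e_1)\le2V(e_1)+\omega^2\le2D^2\sup_{x\ge0}\frac{\la x^{2r}}{x+\la}+\omega^2\le C\omega^2 .
\end{equation}
By \eqref{eq:sum}, the product of the factors in \eqref{eq:E2} along the iteration is at most $\exp(Cd^2/c+C)$. Thus $U_t(e_t)\le C\omega^2$ for all $t\le N$. In particular,
\begin{equation}\label{eq:rec}
\|e_t\|\le C\omega\qquad\text{for }t\in\cI .
\end{equation}

\noindent
{\bf Step 3: Prediction error.}
Summing \eqref{eq:E1} over $\cI$ and using \eqref{eq:rec} gives $\eta\sum_{t\in\cI}\|Be_t\|^2\le C\omega^2$. Since $|\cI|\ge N/2$, some $s\in\cI$ has $\|Be_s\|\le C\sqrt\la\,\omega$. It remains to carry this bound from $s$ to $N$.

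For $x\in[0,1]$ and $\theta\in(0,1)$, we have $x^{1-\theta}(1-x)^k\le(x(1-x)^k)^{1-\theta}\le(k+1)^{\theta-1}$. Therefore $\eta\sum_{k=0}^{N-1}\|T^{1-\theta}Q^k\|\le\la^{-\theta}/\theta$. The choices $\theta=1/2$ and $\theta=r/4$ give
\begin{equation}\label{eq:lin}
\eta\sum_{k=0}^{N-1}\|BQ^k\|\le2\la^{-1/2},\qquad\eta\sum_{k=0}^{N-1}\|BQ^kB^*\|\le C\la^{-r/4}.
\end{equation}
By Lemma~\ref{lem:grad}, for $s\le t\le N$,
\[ e_t=Q^{t-s}e_s-\eta\sum_{j=s}^{t-1}Q^{t-1-j}\big(B^*\zeta+w_j+B^*v_j\big). \]
Apply $B$. The operator acting on $\zeta$ has norm $\|\eta\sum_{k<t-s}TQ^k\|=\|I-Q^{t-s}\|\le1$, and the terms $w_j$ are controlled by the first bound in \eqref{eq:lin}. Hence
\begin{equation}\label{eq:window}
\|Be_t\|\le\|Be_s\|+C\sqrt\la\,\sigma+C\eta\sum_{j=s}^{t-1}\|BQ^{t-1-j}B^*\|\,\|e_j\|\big(\|Be_j\|+\sqrt\la\,\sigma\big).
\end{equation}
Let $m=\max_{s\le t\le N}\|Be_t\|$. If $\la\le1$, then $\|e_j\|\le C\la^{r/2}$ by \eqref{eq:rec} and \eqref{eq:small}. So \eqref{eq:lin} and \eqref{eq:window} give
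\[ m\le C\sqrt\la\,\omega+C\la^{r/4}m . \]
For $\la$ below a constant $\bar\la\in(0,1]$, the last term is at most $m/2$, and $\|Be_N\|\le m\le C\sqrt\la\,\omega$. For $\la\ge\bar\la$, we have directly $\|Be_N\|\le\kappa_1\|e_N\|\le C\omega\le C\sqrt\la\,\omega$. \qed

\section{Proofs Stochastic Gradient Descent}\label{app:SGD}

\subsection{Preparatory Results}

Let $N\in[T_n]$ satisfy \eqref{eq:batch}. If $\la>1$, both claims of Theorem~\ref{thm:SGD} are trivial, because $\|f_N-\fp\|<d$ on $\{N<\tau\}$ and $\gamma\le d^2$. So assume $\la\le1$. Condition \eqref{eq:batch} reads
\begin{equation}\label{eq:batch2}
\eta/b\le C\la^{2r+1},\qquad\text{that is,}\qquad\eta^2/b\le C\la^{2r}/N .
\end{equation}
Now write $e_t=f_t-\fp$, and let $\EE_t$ be the expectation given the first $t-1$ batches. On $\{t<\tau\}$,
\[ e_{t+1}=e_t^++\eta\mu_t,\qquad\mu_t=\frac1b\sum_{i=1}^b\mu_{t,i},\qquad\mu_{t,i}=G(f_t)-G_{j_{t,i}}(f_t). \]
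For almost every sample, the residuals $[A(f)](x_j)-y_j$ are bounded on $\cB$ by $\kappa_1d+2\widetilde M$. Under $\EE_t$, the $\mu_{t,i}$ are therefore independent, centered and bounded by $C$. We set $\bar e_t=e_t$ on $\{t<\tau\}$, and $\bar e_t=\mu_t=0$ otherwise.

\begin{lemma}[Mini-batch noise]\label{lem:noise}
Let $\psi:\cH_1\to\mathbb R$ be of class $C^2$, with $\|\nabla\psi(h)\|\le C\la^{-r}(1+\|h\|)$ and $\|\nabla^2\psi(h)\|\le C\la^{-2r}$. Then, on $\{t<\tau\}$,
\[ \EE_t\exp\psi(e_{t+1})\le\exp\big(\psi(e_t^+)+C/N\big),\qquad\EE_t[\mu_t\otimes\mu_t]\preceq\frac Cb(T+\la I). \]
\end{lemma}

\begin{proof}
Add the increments $\frac\eta b\mu_{t,i}$ to $e_t^+$ one at a time. All intermediate points have norm at most $C$. Put $a=\eta\la^{-r}/b$. By Taylor's formula, each increment raises $\psi$ by at most $Ca^2$ plus a conditionally centered term bounded by $Ca$. Hoeffding's lemma states that $\EE e^Z\le e^{k^2/2}$ if $Z$ is centered and $|Z|\le k$. So each increment multiplies the expectation of $e^\psi$ by at most $e^{Ca^2}$. Since $ba^2\le C/N$ by \eqref{eq:batch2}, the first claim follows.

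By \eqref{eq:event}, $\|J(\hat L-L)J\|\le C$, so $\hat L\preceq C(L+\la I)$. The bound on the residuals and \eqref{eq:range} then give, for $h\in\cH_1$,
\[ b\,\EE_t\langle\mu_t,h\rangle^2\le\frac1n\sum_{j=1}^n\langle G_j(f_t),h\rangle^2\le C\|\hat L^{1/2}A'(f_t)h\|^2\le C\big(\|Bh\|^2+\la\|h\|^2\big).\qedhere \]
\end{proof}

\subsection{Proof of Theorem \ref{thm:SGD}}

We follow the three steps of Appendix~\ref{app:GD}.

\medskip\noindent
{\bf Step 1: Exit probability.}
Take $\psi(h)=\la^{-r}\|h\|^2$. By \eqref{eq:E1} and Lemma~\ref{lem:noise}, the expectation of $\exp\psi(e_{t\wedge\tau})$ grows by a factor of at most $\exp((\gamma\la^{-r}+C)/N)$ per step. Since $\|e_\tau\|\ge d$, Markov's inequality gives
\[ \PP(\tau\le N)\le C\exp\big(\la^{-r}(\|e_1\|^2+\gamma-d^2)\big)=C\exp(-\gamma\la^{-r}). \]

\noindent
{\bf Step 2: Reconstruction error.}
Let $p=4/r$ and $\psi_t(h)=p\,(\log U_t(h)+K\|h\|^2)$. Choose the constant $K$ so that the terms $\eta\|Be\|^2$ from \eqref{eq:E1} and \eqref{eq:E2} cancel. Then $\psi_{t+1}(e_t^+)\le\psi_t(e_t)+C/N$ on $\{t<\tau\}$.

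For $t\le N$ we have $U_t(h)=\langle Wh,h\rangle+\omega^2$ with $0\preceq W\preceq2I$. Hence $\|\nabla\log U_t\|\le C/\omega$ and $\|\nabla^2\log U_t\|\le C/\omega^2$. As $\omega\ge\la^r$, Lemma~\ref{lem:noise} applies to $\psi_t$. It shows that $\EE[\one_{t<\tau}\exp\psi_t(e_t)]$ grows by a factor of at most $e^{C/N}$ per step. With \eqref{eq:init}, we conclude that
\begin{equation}\label{eq:moments}
\EE\|\bar e_t\|^{2p}\le C\omega^{2p}\qquad\text{for }t\in\cI .
\end{equation}
Jensen's inequality now gives the case $u=0$.

\medskip\noindent
{\bf Step 3: Prediction error.}
By \eqref{eq:E1}, \eqref{eq:batch2} and \eqref{eq:moments}, for $t\in\cI$,
\[ \EE\|\bar e_{t+1}\|^2\le\EE\|\bar e_t\|^2-c\eta\,\EE\|B\bar e_t\|^2+C\omega^2/N . \]
Summing over $\cI$, we find a nonrandom $s\in\cI$ with $\EE\|B\bar e_s\|^2\le C\la\omega^2$. Inequality \eqref{eq:window} holds for $\bar e$ once we add $\|Z_t\|$ to its right side, where $Z_t=\eta\sum_{j=s}^{t-1}BQ^{t-1-j}\mu_j$. The summands of $Z_t$ are martingale differences, and $\eta\sum_{k<N}(T+\la I)Q^{2k}\preceq2I$. Lemma~\ref{lem:noise} and \eqref{eq:batch2} therefore give
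\[ \EE\|Z_t\|^2\le\frac{C\eta^2}b\sum_{k<N}\tr\big(T(T+\la I)Q^{2k}\big)\le\frac{C\eta}b\tr T\le C\la\omega^2 . \]
Let $m=\max_{s\le t\le N}(\EE\|B\bar e_t\|^2)^{1/2}$. By \eqref{eq:window}, \eqref{eq:lin} and Minkowski's inequality,
\[ m\le C\sqrt\la\,\omega+\max_{s\le j\le N}\Big(\EE\big[H_j^2(\|B\bar e_j\|+\sqrt\la\,\sigma)^2\big]\Big)^{1/2},\qquad H_j=C\la^{-r/4}\|\bar e_j\| . \]
We have $H_j\le\frac12+(2H_j)^p$ and $\|B\bar e_j\|+\sqrt\la\,\sigma\le C$. Thus \eqref{eq:moments} yields
\[ m\le C\sqrt\la\,\omega+\frac m2+C(\la^{-r/4}\omega)^p . \]
By \eqref{eq:small}, the last term is at most $C\la^{pr/4}=C\la\le C\sqrt\la\,\omega$. So $m\le C\sqrt\la\,\omega$, which is the case $u=1/2$. \qed

\section{Probabilistic Bounds}\label{app:prob}

We use Bernstein's inequality in the form given by \citet[Proposition~2]{CDV07}. Let $\chi_1,\dots,\chi_n$ be independent copies of a random element $\chi$ of a real separable Hilbert space. Suppose that $\EE\|\chi-\EE\chi\|^l\le\frac12\,l!\,s^2a^{l-2}$ for all integers $l\ge2$. Then, for $\delta'\in(0,1)$, with probability at least $1-\delta'$,
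\[ \Big\|\frac1n\sum_{j=1}^n\chi_j-\EE\chi\Big\|\le2\Big(\frac an+\frac s{\sqrt n}\Big)\log\frac2{\delta'} . \]

\begin{proof}[Proof of \eqref{eq:event}]
We have $\|JK_X\|_{HS}\le\kappa_0\la_n^{-1/2}$ and $\EE\|JK_X\|_{HS}^2=\mathcal N(\la_n)$. So the moment condition holds for the centered variable $\chi=JK_X\epsilon$, with $a=\kappa_0M\la_n^{-1/2}$ and $s^2=\Sigma^2\mathcal N(\la_n)$. It also holds, in the Hilbert--Schmidt norm, for $\chi=JK_XK_X^*$, whose mean is $JL$, with $a=2\kappa_0^2\la_n^{-1/2}$ and $s^2=\kappa_0^2\mathcal N(\la_n)$. Take $\delta'=\delta/2$ in each case. Since $1/n=\la_n^{2r+\nu+1}$, both deviations are at most
\[ C\ell\Big(\frac1{n\sqrt{\la_n}}+\frac{\la_n^{-\nu/2}}{\sqrt n}\Big)\le C\ell\la_n^{r+1/2}=C\sqrt{\la_n}\,\sigma .\qedhere \]
\end{proof}

\end{document}
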